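\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\bigO}{\mathcal{O}}

\title{Transitions between convex and strongly convex Nesterov acceleration:
a short proof of the continuous and discrete rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
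\maketitle

\begin{abstract}
He and Fang constructed damping and inertial coefficients that pass from the
convex to the strongly convex form of Nesterov acceleration. They proved
simultaneous quadratic and geometric rates for a second-order dynamic and for
two forward-backward schemes. We give a short, self-contained proof of these
results, including their explicit constants. Both schemes are written as a
proximal step on a convex model, so that their energy estimates become one
chain of four inequalities. The continuous quadratic rate follows by
differentiating the square root of the Lyapunov weight. The discrete weight
dominates the continuous one at every admissible step size, so the discrete
quadratic rate needs no analysis of its own. The argument also shows that the
rates hold without concavity of the transition function, and it reduces the
constant for the four standard transition families from quartic to quadratic
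order in the damping parameter.
\end{abstract}

\noindent\textbf{Keywords:}
Nesterov acceleration; inertial dynamics; forward-backward algorithms;
transition functions; proximal inequality

\section{Introduction}

\subsection{Problem setting and motivation}

Let $\Phi$ be a $\mu$-strongly convex function on a real Hilbert space $\cH$,
where $\mu\ge0$, with a minimizer $x^*$ and minimum value $\Phi^*$.
Nesterov's method with step size $s$ comes in two forms
\cite{Nesterov1983,Nesterov2004}. The inertial coefficient
$(k-1)/(k+\gamma-1)$ with $\gamma\ge3$ gives the rate $\bigO(k^{-2})$ and
corresponds to the damping $\gamma/t$ in continuous time \cite{SBC}. For
$\mu>0$, the coefficient $(1-\sqrt{s\mu})/(1+\sqrt{s\mu})$ gives the rate
$\bigO((1-\sqrt{s\mu})^k)$ and corresponds to the damping $2\sqrt\mu$
\cite{Siegel,WRJ}.

He and Fang \cite{HF} connect the two forms through a transition function.
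Their main result is that the resulting dynamic and algorithms satisfy
\begin{equation}\label{eq_rates}
\begin{aligned}
  \Phi(x(t))-\Phi^*&=\bigO\bigl(\min\{t^{-2},e^{-\sqrt\mu t}\}\bigr),\\
  \Phi(x_k)-\Phi^*&=\bigO\bigl(\min\{k^{-2},(1-\sqrt{s\mu})^k\}\bigr),
\end{aligned}
\end{equation}
with explicit constants, those of the quadratic bounds staying bounded as
$\mu\downarrow0$. It consists of two energy estimates for general coefficients
\cite[Theorems~2.2 and~3.2]{HF} and two transition theorems
\cite[Theorems~2.7 and~3.3]{HF}. We prove all four.

\subsection{Unified formulations and existing proofs}

For $\gamma=3$, particular transitions were found by Chambolle and Pock
\cite{CP}, Luo and Chen \cite{LC}, and Kim and Yang \cite{KY}; the last of
these works expresses its continuous and discrete bounds through a common
hyperbolic weight. For general transition functions, the only proof of
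\eqref{eq_rates} known to us is that of \cite{HF}. It obtains the quadratic
bound by using concavity to divide time into two regions and estimating the
Lyapunov weight on each. This is done first for the dynamic and then again,
with rounded indices, for the algorithms.

The discrete energy estimate has more predecessors. It concerns a
one-sequence scheme of FISTA type \cite{BT} and a two-sequence scheme of the
type in \cite{AT,Tseng}. Tseng \cite{Tseng} analyzes both types for $\mu=0$
with a linearized objective and the three-point proximal inequality.
Chambolle and Pock \cite{CP} treat the one-sequence scheme for $\mu\ge0$. Li
and Wang \cite[Lemma~3.10]{LW} allow more general parameters in that scheme,
by means of several identities for squared distances. Condat, Sadiev, and
Richt\'arik \cite[Theorem~2.1]{CSR} derive a one-step inequality for a
two-sequence scheme from a subgradient lemma, with acceleration coming from
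strong convexity of the nonsmooth term. The proof in \cite{HF} covers both
schemes. It introduces a residual vector, estimates the nonsmooth term for
each scheme, and then cancels a mixed inner product against weighted squared
norms.

\subsection{Contributions and organization}

Our proof rests on three observations.
\begin{enumerate}
\item[$\bullet$]
For every $\mu\ge0$, both schemes have the form
$z_{k+1}=\prox_{\theta_{k+1}^2m}(w)$, with the same center $w$ and a convex
model $m$. The two models are the two sides of Jensen's inequality. One use of
the proximal inequality then gives the energy estimate for both, with no
residual, mixed term, or completion of squares.

\item[$\bullet$]
The derivative of the square root of the continuous weight is the expression
in the admissibility condition, multiplied by an increasing positive factor.
This gives the quadratic rate with no concavity and no division into regions.

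\item[$\bullet$]
The sampled weight is at least the continuous weight started at time zero.
This inequality replaces the whole discrete two-region analysis. In \cite{HF}
the two weights are compared only in the limit $s\to0$.
\end{enumerate}

The dynamic, algorithms, and energies are those of \cite{HF}, as are the
elementary geometric bounds on the weights. The continuous energy computation
is the usual one \cite{SBC,WRJ,LC,HF} and is included for completeness. Our
use of the linearized objective follows Tseng \cite{Tseng}, and the reading of
acceleration as an approximate proximal point method is developed by Ahn and
Sra \cite{AS}. The point $w$ and the convexity bound on its norm occur in
\cite{HF}, and equivalent forms of identity \eqref{eq_Tw} below occur in
\cite{HF} and \cite[Lemma~3.7]{LW}. No result of these papers is assumed.

Section~\ref{sec_cont} treats the dynamic, Section~\ref{sec_disc} treats the
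algorithms, and Section~\ref{sec_concl} concludes. In the proofs we translate
the variable and the objective so that $x^*=0$ and $\Phi^*=0$.

\section{Continuous-time dynamics}\label{sec_cont}

In this section $\Phi$ is continuously differentiable. Given $t_0>0$ and a
positive $C^1$ function $\theta$ on $[t_0,+\infty)$, let $x$ be any $C^2$
solution on this interval of
\begin{equation}\label{eq_dyn}
  \ddot x+\delta_\mu\dot x+\nabla\Phi(x)=0,
  \qquad
  \delta_\mu=\frac{1+\dot\theta}{\theta}+\mu\theta.
\end{equation}

\subsection{Convergence analysis}

Put $z=x+\theta\dot x$ and
\[
  E=\theta^2\bigl(\Phi(x)-\Phi^*\bigr)+\tfrac12\norm{z-x^*}^2,
  \qquad
  A(t)=\theta(t)^2e^{\mu\int_{t_0}^t\theta},
  \qquad
  \cE=\frac{A}{\theta^2}E.
\]

\begin{theorem}\label{thm_cont}
If $2\dot\theta+\mu\theta^2\le1$, then $\cE$ is nonincreasing. In particular,
$\Phi(x(t))-\Phi^*\le\cE(t_0)/A(t)$ for $t\ge t_0$.
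\end{theorem}

\begin{proof}
We have $\theta\dot x=z-x$ and, by \eqref{eq_dyn},
$\dot z=-\mu\theta(z-x)-\theta\nabla\Phi(x)$. Hence
\[
  \frac{\dot E}{\theta}+\mu E
  =(2\dot\theta+\mu\theta^2)\Phi(x)-\ip{\nabla\Phi(x)}{x}
   +\frac\mu2\norm{x}^2-\frac\mu2\norm{z-x}^2\le0,
\]
because $0\le\Phi(x)\le\ip{\nabla\Phi(x)}{x}-\frac\mu2\norm{x}^2$ by strong
convexity. Thus $\dot\cE\le0$.
\end{proof}

\subsection{Transition damping coefficients}

\begin{assumption}\label{ass_S}
The function $S:[0,+\infty)\to[0,1)$ is $C^1$ and nondecreasing, and
\[
  S(0)=0,\qquad S'(0)=\kappa\in(0,\tfrac12],\qquad 2S'+S^2\le1,\qquad
  \xi:=\int_0^{\infty}(1-S)<+\infty.
\]
\end{assumption}

We write $\gamma=1+1/\kappa$. The assumption implies that $S(r)>0$ for $r>0$,
and that $S(r)\to1$ and $S'(r)\to0$ as $r\to+\infty$. It therefore amounts to
the hypotheses of \cite{HF} with concavity removed. The function
$S'+\frac12S^2$ is continuous and positive and tends to $\frac12$, so
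\[
  c:=\inf_{r\ge0}\bigl(S'(r)+\tfrac12S(r)^2\bigr)>0.
\]
The next lemma supplies the quadratic rate in both continuous and discrete
time. Its second assertion condenses the estimate in \cite{HF} and serves only
to recover the particular constants stated there.

\begin{lemma}\label{lem_W}
Let Assumption~\ref{ass_S} hold, let $r_0\ge0$, and put
$W_{r_0}(r)=S(r)e^{\frac12\int_{r_0}^rS}$ for $r\ge0$. Then
\[
  W_{r_0}(r)^2\ge C(r_0)\,r^2\quad(r\ge r_0),
  \qquad\text{where}\quad C(r_0)=c^2e^{-\int_0^{r_0}S}.
\]
If $S$ is concave, one may also take
$C(r_0)=\frac14\sigma^4e^{2-\sigma\rho}$, where $\rho=\max\{1,r_0\}$ and
$\sigma=S(\rho)$.
\end{lemma}

\begin{proof}
The first assertion follows from $W_{r_0}(0)=0$ and
\[
  W_{r_0}'(r)=\bigl(S'(r)+\tfrac12S(r)^2\bigr)e^{\frac12\int_{r_0}^rS}
  \ge c\,e^{-\frac12\int_0^{r_0}S},\qquad r\ge0.
\]
For the second, let $r\ge r_0$ and $R=\max\{r,\rho\}$. Concavity and
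monotonicity give $S(r)\ge\sigma r/R$ and $\int_{r_0}^rS\ge\sigma(R-\rho)$.
Using $e^v\ge ev$ at $v=\sigma R/2$, we get
$W_{r_0}(r)\ge\frac12\sigma^2e^{1-\sigma\rho/2}\,r$.
\end{proof}

From now on, $C(r_0)$ denotes any constant provided by Lemma~\ref{lem_W}.

\begin{theorem}\label{thm_trans}
Let $\mu>0$, let Assumption~\ref{ass_S} hold, and set
$\theta(t)=S(\sqrt\mu t)/\sqrt\mu$ and $r_0=\sqrt\mu t_0$. Then
$\delta_\mu(t)\to\gamma/t$ as $\mu\downarrow0$ for fixed $t>0$, and
$\delta_\mu(t)\to2\sqrt\mu$ as $t\to+\infty$ for fixed $\mu$. Moreover,
\[
  \Phi(x(t))-\Phi^*\le\cE(t_0)\min\left\{
     \frac1{C(r_0)t^2},\
     \frac{\mu e^{r_0+\xi}}{S(r_0)^2}\,e^{-\sqrt\mu t}\right\},
  \qquad t\ge t_0.
\]
\end{theorem}

\begin{proof}
Put $r=\sqrt\mu t$. The limits follow from
$t\delta_\mu(t)=(1+S'(r))\,r/S(r)+rS(r)$ and the behavior of $S$ at $0$ and at
$+\infty$. Since $2\dot\theta+\mu\theta^2=2S'(r)+S(r)^2\le1$,
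Theorem~\ref{thm_cont} applies. Finally, $\mu A(t)=W_{r_0}(r)^2$ is at least
$C(r_0)r^2$ by Lemma~\ref{lem_W}, and at least $S(r_0)^2e^{r-r_0-\xi}$ by the
definition of $\xi$.
\end{proof}

\section{Accelerated forward-backward schemes}\label{sec_disc}

Now let $\Phi=f+g$. Here $f:\cH\to\R$ is $\mu$-strongly convex with
$L$-Lipschitz gradient, and $g:\cH\to(-\infty,+\infty]$ is proper, convex, and
lower semicontinuous. As in \cite{HF}, we take $0\le\mu<L$ and $0<s\le1/L$.

For a proper, convex, lower semicontinuous function $\varphi$, the point
$p=\prox_\varphi(w)$ is the minimizer of
$\varphi+\frac12\norm{\cdot-w}^2$. This sum is $1$-strongly convex, so
\begin{equation}\label{eq_prox}
  \varphi(p)+\tfrac12\norm{p-w}^2+\tfrac12\norm{p-u}^2
  \le\varphi(u)+\tfrac12\norm{u-w}^2,\qquad u\in\cH.
\end{equation}

\subsection{One-sequence and two-sequence schemes}

\begin{assumption}\label{ass_disc}
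The coefficients $\theta_k$, $k\ge1$, satisfy $\theta_k\ge\sqrt s$,
$\mu\theta_k^2\le1$, and
\begin{equation}\label{eq_budget}
  \Bigl(1-\frac{\sqrt s}{\theta_{k+1}}\Bigr)\theta_{k+1}^2
  \le\bigl(1-\sqrt s\mu\theta_{k+1}\bigr)\theta_k^2.
\end{equation}
\end{assumption}

Both schemes start from $x_0=x_1=z_1\in\dom g$. Within step $k\ge1$ we
abbreviate
\[
  \theta=\theta_{k+1},\qquad
  \tau=\frac{\sqrt s}{\theta}\in(0,1],\qquad
  a=\sqrt s\mu\theta\in[0,1),\qquad
  T(u)=(1-\tau)x_k+\tau u,
\]
and set
\[
  \beta_k=\frac{(\theta_k-\sqrt s)(1-a)}{(1-s\mu)\theta},\qquad
  y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad
  w=(1-a)z_k+ay_k.
\]
The one-sequence and two-sequence schemes of \cite{HF} are, respectively,
\begin{align}
  x_{k+1}&=\prox_{sg}\bigl(y_k-s\nabla f(y_k)\bigr),
  & z_{k+1}&=T^{-1}(x_{k+1}),\label{eq_one}\\
  z_{k+1}&=\prox_{\sqrt s\theta g}\bigl(w-\sqrt s\theta\nabla f(y_k)\bigr),
  & x_{k+1}&=T(z_{k+1}).\label{eq_two}
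\end{align}
In both, $x_k\in\dom g$ and $z_k-x_k=(\theta_k/\sqrt s-1)(x_k-x_{k-1})$ for
all $k\ge1$. Since $s\mu=a\tau$, the definition of $y_k$ reads
$(1-a\tau)(y_k-x_k)=\tau(1-a)(z_k-x_k)$, that is, $y_k-x_k=\tau(w-x_k)$. Thus
\begin{equation}\label{eq_Tw}
  y_k=T(w),\qquad\text{and so}\qquad
  \frac{\theta^2}{s}\norm{T(u)-y_k}^2=\norm{u-w}^2\quad(u\in\cH).
\end{equation}

\subsection{A common energy estimate}

In parallel with Section~\ref{sec_cont}, put
\[
  E_k=\theta_k^2\bigl(\Phi(x_k)-\Phi^*\bigr)+\tfrac12\norm{z_k-x^*}^2,\qquad
  A_k=\theta_k^2\prod_{i=1}^k\frac1{1-\sqrt s\mu\theta_i},\qquad
  \cE_k=\frac{A_k}{\theta_k^2}E_k.
\]

\begin{theorem}\label{thm_disc}
Under Assumption~\ref{ass_disc}, the sequence $\cE_k$ is nonincreasing for
each of the schemes \eqref{eq_one} and \eqref{eq_two}. In particular,
$\Phi(x_k)-\Phi^*\le\cE_1/A_k$ for $k\ge1$.
\end{theorem}

\begin{proof}
Let $\ell(u)=f(y_k)+\ip{\nabla f(y_k)}{u-y_k}+g(u)$. Strong convexity and
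smoothness of $f$ give
\begin{equation}\label{eq_model}
  \ell+\frac\mu2\norm{\cdot-y_k}^2\le\Phi\le\ell+\frac1{2s}\norm{\cdot-y_k}^2,
\end{equation}
and convexity of $\ell$ gives
\begin{equation}\label{eq_jensen}
  \ell(T(u))\le(1-\tau)\ell(x_k)+\tau\ell(u).
\end{equation}
Let $m(u)$ be the left side of \eqref{eq_jensen} for scheme \eqref{eq_one},
and the right side for scheme \eqref{eq_two}. In both cases
\[
  z_{k+1}=\prox_{\theta^2m}(w).
\]
Indeed, in \eqref{eq_one} the point $T(z_{k+1})$ minimizes the upper bound in
\eqref{eq_model}, and \eqref{eq_Tw} turns this into the claim. In
\eqref{eq_two} we have $z_{k+1}=\prox_{\sqrt s\theta\ell}(w)$, and
$\sqrt s\theta=\theta^2\tau$. Therefore
\begin{align*}
  E_{k+1}
  &\le\theta^2m(z_{k+1})+\tfrac12\norm{z_{k+1}-w}^2+\tfrac12\norm{z_{k+1}}^2
    &&\text{by \eqref{eq_Tw}--\eqref{eq_jensen}}\\
  &\le\theta^2m(0)+\tfrac12\norm{w}^2
    &&\text{by \eqref{eq_prox}}\\
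  &\le(1-\tau)\theta^2\Phi(x_k)-\tfrac a2\norm{y_k}^2+\tfrac12\norm{w}^2
    &&\text{by \eqref{eq_jensen}, \eqref{eq_model}, and $\mu\theta^2\tau=a$}\\
  &\le(1-a)E_k,
\end{align*}
where the last line uses \eqref{eq_budget} and
$\norm{w}^2\le(1-a)\norm{z_k}^2+a\norm{y_k}^2$. This is the inequality
$\cE_{k+1}\le\cE_k$.
\end{proof}

\subsection{Sampled transition coefficients}

\begin{theorem}\label{thm_sampled}
Let $\mu>0$, let Assumption~\ref{ass_S} hold, and set $h=\sqrt{s\mu}\in(0,1)$
and
\[
  \theta_k=\frac{h+(1-h)S((k-1)h)}{\sqrt\mu},\qquad k\ge1.
\]
\begin{enumerate}
\item[(i)] Assumption~\ref{ass_disc} holds, and $\theta_k$ is nondecreasing
with limit $1/\sqrt\mu$.
\item[(ii)] For fixed $k$ and $s$, $\beta_k\to(k-1)/(k+\gamma-1)$ as
$\mu\downarrow0$. For fixed $\mu$ and $s$, $\beta_k\to(1-h)/(1+h)$ as
$k\to+\infty$.
\item[(iii)] Each of the schemes \eqref{eq_one} and \eqref{eq_two} satisfies
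\[
  \Phi(x_k)-\Phi^*\le\cE_1\min\left\{
    \frac1{C(0)\,s\,k^2},\ \frac{e^{h+\xi}}{\theta_k^2}(1-h)^k\right\},
  \qquad k\ge1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $S_k=S(kh)$ and $\eta_k=\sqrt\mu\theta_k=S_{k-1}+h(1-S_{k-1})$, so that
$1-\eta_k=(1-h)(1-S_{k-1})$. On $[(k-1)h,kh]$ we have
$2S'\le1-S^2\le1-S_{k-1}^2$. Hence
\begin{equation}\label{eq_incr}
  2(S_k-S_{k-1})\le h(1-S_{k-1})(1+S_{k-1}),
  \qquad\text{and in particular}\qquad S_k\le\eta_k.
\end{equation}

$(i)$ The sequence $\eta_k$ is nondecreasing, starts at $h$, and tends to $1$.
Multiplying the first inequality in \eqref{eq_incr} by $1-h$ gives
$2(\eta_{k+1}-\eta_k)\le h(1-\eta_k)(1+S_{k-1})\le h(1-\eta_k^2)$. Thus
\[
  \eta_{k+1}^2-\eta_k^2\le2\eta_{k+1}(\eta_{k+1}-\eta_k)
  \le h\eta_{k+1}(1-\eta_k^2),
\]
which is \eqref{eq_budget} multiplied by $\mu$ and rearranged.

$(ii)$ In
\[
  \beta_k=\frac{(\eta_k-h)(1-h\eta_{k+1})}{(1-h^2)\eta_{k+1}},
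\]
use $\eta_k/h\to1+\kappa(k-1)$ as $h\downarrow0$, and $\eta_k\to1$ as
$k\to+\infty$.

$(iii)$ By Theorem~\ref{thm_disc}, it suffices to bound $A_k$ from below.
Since $\eta_i\ge S_i$ and $S$ is nondecreasing, the discrete weight dominates
the continuous one:
\begin{equation}\label{eq_dom}
  \mu A_k=\eta_k^2\prod_{i=1}^k\frac1{1-h\eta_i}
  \ge S_k^2\,e^{h(S_1+\dots+S_k)}\ge W_0(kh)^2.
\end{equation}
Lemma~\ref{lem_W} now gives $A_k\ge C(0)sk^2$. For the geometric bound, note
that
\[
  1-h\eta_i=(1-h)\bigl(1+h(1-S_{i-1})\bigr)\le(1-h)e^{h(1-S_{i-1})}.
\]
As $1-S$ is nonincreasing, $h\sum_{j\ge0}(1-S_j)\le h+\xi$. Hence
$A_k\ge\theta_k^2e^{-h-\xi}(1-h)^{-k}$.
\end{proof}

\begin{remark}[Comparison of constants]
Let $S$ be concave, as in \cite{HF}, and use the second constant in
Lemma~\ref{lem_W}. The bound in \cite[Theorem~2.7]{HF} is that of
Theorem~\ref{thm_trans}, except that $C(r_0)$ is replaced by
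$\min\{S(1)^2,C(r_0)\}$ when $r_0\le1$. The bound in \cite[Theorem~3.3]{HF}
is, for $k>1$,
\[
  \frac{\cE_1}{s}\min\left\{\frac1{C_{s,\mu}(k-1)^2},\
  e^{h+\xi}(1-h)^k\right\},
  \qquad
  C_{s,\mu}=\min\bigl\{b^2,\tfrac14b^4e^{2-b}\bigr\},
\]
where $b=(1-h)S(1)$. Since $v^4e^{-v}$ increases on $[0,1]$, we have
$C(0)\ge C_{s,\mu}$, and also $\theta_k^2\ge s$. Thus Theorems~\ref{thm_trans}
and~\ref{thm_sampled} imply both bounds with their stated constants. Our
constant $C(0)$ depends on neither $s$ nor $\mu$.
\end{remark}

This completes the proof of the main result. The four families of \cite{HF}
can also be checked together.

\begin{corollary}\label{cor_four}
For $0<\kappa\le\frac12$ and $p>1$, each of the functions
\[
  \tanh(\kappa r),\qquad 1-e^{-\kappa r},\qquad
  \frac{\kappa r}{\sqrt{1+\kappa^2r^2}},\qquad
  1-\Bigl(1+\frac{\kappa r}{p}\Bigr)^{-p}
\]
satisfies Assumption~\ref{ass_S}, with $c\ge1/(\gamma+1)$. Hence
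Theorems~\ref{thm_trans} and~\ref{thm_sampled} apply, and both sampled schemes
satisfy
\[
  \Phi(x_k)-\Phi^*\le\frac{(\gamma+1)^2\,\cE_1}{s\,k^2},\qquad k\ge1.
\]
\end{corollary}

\begin{proof}
Each function increases from $0$ to $1$, and $S'/\kappa$ equals $1-S^2$,
$1-S$, $(1-S^2)^{3/2}$, and $(1-S)^{1+1/p}$, respectively. So
$\kappa(1-S)^q\le S'\le\kappa(1-S^2)$ for some $q\in[1,2)$. The upper bound
gives $2S'+S^2\le1$. The lower bound gives
$\xi\le\kappa^{-1}\int_0^1(1-v)^{1-q}\,\dd v<+\infty$ and, by the
Cauchy--Schwarz inequality,
\[
  S'+\tfrac12S^2\ge\kappa(1-S)^2+\tfrac12S^2
  \ge\frac1{1/\kappa+2}=\frac1{\gamma+1}.\qedhere
\]
\end{proof}

\begin{remark}
For these families $S(1)\le\kappa$, so the factor $1/C_{s,\mu}$ of \cite{HF}
is at least $4e^{-2}(\gamma-1)^4$, whereas the factor in
Corollary~\ref{cor_four} is quadratic in $\gamma$. For the hyperbolic family,
$S'+\frac12S^2=\kappa+(\frac12-\kappa)S^2$, so $c=\kappa$. The first constant
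in Lemma~\ref{lem_W} is then $\kappa^2/\cosh^{\gamma-1}(\kappa r_0)$, the one
computed separately for the dynamic in \cite[Theorem~2.4]{HF}. By
\eqref{eq_dom}, the algorithms inherit it in the form
$A_k\ge sk^2/(\gamma-1)^2$.
\end{remark}

\section{Conclusion}\label{sec_concl}

The energy estimates for the two forward-backward schemes of He and Fang come
from a single proximal inequality, and their continuous and discrete quadratic
rates come from a single lower bound on the function $W_{r_0}$. One
expression, $2S'+S^2$, governs both parts of the analysis: its upper bound
makes the energy decrease, and its positive infimum makes the weight grow at
least quadratically. Concavity of $S$ is needed for neither.

\end{document}
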